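# When a Helping Interferer Cannot Help on the Gaussian Wiretap Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interferer can shield a transmission from an eavesdropper, but it also disturbs the intended receiver. Consider the Gaussian wiretap channel with a helping interferer, with eavesdropper gain $a<1$, interference gain $b>0$ and transmit power $P$. The Gaussian scheme of Tang, Liu, Spasojević and Poor switches the helper off over a range of powers. This paper asks when silence is optimal among all codes. An explicit region of $(a,b,P)$ is given in which the secrecy capacity is exactly that of the channel without a helper, whatever the helper's power. Sharper results are obtained for fixed $b$ and $a\to0$. If $b<1$, the helper is useless from any fixed positive power up to $1-o(1)$ times the power at which the Gaussian scheme switches it on. If $b\ge1$, it is useless from any fixed power above $b-1$ up to $(\sqrt2-o(1))/\sqrt{a^3b}$. Above $(\sqrt e+o(1))/\sqrt{a^3b}$, a helper of any positive power strictly increases the secrecy capacity. The last two thresholds differ by 0.67 dB.

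## I. Introduction

A signal sent over a shared medium reaches friend and adversary alike. This is true of a confidential message, and it is also true of the interference sent to protect it. Whether a helper should transmit depends on which of the two receivers it harms more.

We study the *wiretap channel with a helping interferer* (WTC-HI) of Tang, Liu, Spasojević and Poor [1]. It adds to the wiretap channel [3]–[5] a second sender who does not know the message. The power control of [1] keeps this helper silent in two regimes. The first is $a<b<1$ with $P<(b-a)/(a(1-b))$, and the second is $1\le b<1/a$ with $P>(b-1)/(1-ab)$. These rules optimize one scheme based on Gaussian codebooks. A helper with unlimited power has many other options, such as a lattice that the intended receiver can remove and the eavesdropper cannot.

In this paper, we bound how far these rules can be improved. We first give an explicit region in which no helper, of any power or block length, raises the secrecy capacity at all (Theorem 2). We then fix $b$ and let $a\to0$, with $P$ bounded away from zero. In this limit both thresholds of [1] are asymptotically correct for all codes (Theorem 3). The second silent regime, however, also has an upper end, which is absent from [1]. We place it between $(\sqrt2-o(1))/\sqrt{a^3b}$ and $(\sqrt e+o(1))/\sqrt{a^3b}$ (Theorems 1 and 3).

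The scheme of [1] extends cooperative jamming [6] and noise forwarding [7]. He and Yener [8] showed that structured codes give unbounded secrecy rates when $ab\ne1$, so silence must fail at sufficiently high power. Later work addressed degrees of freedom [9], constant-gap bounds [10] and generalized degrees of freedom [11]. Results of that precision cannot distinguish a small gain from no gain. The Sato-type bound of [1] proves that silence is optimal only on a surface in the $(a,b,P)$ space (Remark 1), and the Z-channel bound of [2] never does. We know of no published converse that proves it off this surface. Our converse follows Polyanskiy and Wu [13] in using Talagrand's inequality to show that a good code produces a nearly Gaussian output. Their entropy comparison has an error linear in the Wasserstein distance. An exact result requires a quadratic error, which we obtain by giving up some signal-to-noise ratio.

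Section II sets up the model. Section III gives the achievability results, and Section IV gives the upper bounds. Section V contains numerical examples, and Section VI concludes. The converse proofs are in the Appendix.

## II. System Model

Over $n$ channel uses, the intended receiver and the eavesdropper observe the vectors

$$Y_1=X_1+\sqrt b\,X_2+Z_1,\qquad Y_2=\sqrt a\,X_1+X_2+Z_2, \tag{1}$$

where $Z_1,Z_2$ are standard Gaussian in $\mathbb R^n$. We assume throughout that $0<a<1$, $b>0$ and $P>0$.

An arbitrary stochastic encoder produces $X_1$ from a uniform message $W$. The helper's signal $X_2$ is independent of $(W,X_1)$ and has an arbitrary law on $\mathbb R^n$. The power constraints are $E|X_1|^2\le nP$ and $E|X_2|^2\le nP_2$. A secrecy rate $R$ is achievable if some sequence of codes has vanishing error probability and $\liminf H(W|Y_2)/n\ge R$. The secrecy capacity $C_s(P,P_2)$ is the supremum of such rates. Logarithms are natural.

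With a silent helper, the secrecy capacity is [5]

$$C_0(P)=\frac12\log\frac{1+P}{1+aP}.$$

We call the helper *useless* at $(a,b,P)$ if $C_s(P,P_2)=C_0(P)$ for every $P_2\ge0$. By time sharing, $C_s$ is concave. Hence a helper that is not useless gives $C_s(P,P_2)>C_0(P)$ for every $P_2>0$.

We use the notation

$$v=1+aP,\qquad \theta=\frac{a(1+P)}{v}=1-\frac{1-a}{v},\qquad \lambda=C_0'(P)=\frac{1-\theta}{2(1+P)}\le\frac1{2aP^2}. \tag{2}$$

As $P$ grows from $0$ to $\infty$, $\theta$ increases from $a$ to $1$.

## III. Achievable Secrecy Rate

For small $P_2>0$, the rate of [1, Theorem 1] exceeds $C_0(P)$ unless

$$\theta\le b\le\theta/a. \tag{3}$$

Up to its boundary, (3) consists of the two silent regimes described in Section I. In this section we construct a scheme that beats silence inside (3).

### A. A Lattice Scheme

The scheme aligns a lattice signal with lattice jamming at the eavesdropper, an idea taken from [8] and [9]. We shape both signals so that no constant is lost in the rate.

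**Proposition 1.** *As $ab\to0$, the secrecy rate $R'=\frac12\log(e/a)-o(1)$ is achievable with transmit power $P'=(1+o(1))\,e/(a^2b)$ and finite helper power. The $o(1)$ terms depend only on $ab$.*

*Proof.* Put $r=\sqrt{ab}$ and $\ell=\sqrt e\,r^{-2/3}$. Let $L_1,L_2,S$ be independent. Here $L_j$ is a centered Gaussian of standard deviation $r^{-j/3}$, rounded to the nearest integer, and $S$ is uniform on $[-\frac12,\frac12]$. Use the scalar inputs

$$X_1=\ell(L_1+rS)/\sqrt a,\qquad X_2=\ell L_2 .$$

Then $EX_1^2=(1+o(1))e/(a^2b)$, and

$$\sqrt a\,Y_1=\ell\big(L_1+r(L_2+S)\big)+\sqrt a\,Z_1,\qquad Y_2=\ell(L_1+L_2)+r\ell S+Z_2 .$$

If the helper sends i.i.d. symbols, this is a memoryless wiretap channel, so $I(X_1;Y_1)-I(X_1;Y_2)$ is achievable [4].

Averaging a density over unit intervals does not decrease its entropy. Therefore $H(L_j)\ge\frac12\log(2\pi e\,r^{-2j/3})$.

The integer nearest to $r(L_2+S)$ has second moment $O(r^{2/3})$, and hence entropy $o(1)$. It follows that $H(L_1\,|\,L_1+r(L_2+S))=o(1)$. Since $h(L_2+S)=H(L_2)$, we get

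$$h(\sqrt aY_1)\ge H(L_1)+H(L_2)+\log(r\ell)-o(1).$$

Also $h(\sqrt aY_1|X_1)\le H(L_2)+\frac12\log(2\pi ea)$. Subtracting gives $I(X_1;Y_1)\ge\frac12\log(e/a)-o(1)$.

Now give the eavesdropper $L_1+L_2$ and $r\ell S+Z_2$ separately. Then

$$I(X_1;Y_2)\le H(L_1+L_2)-H(L_2)+(r\ell)^2/24=o(1),$$

because $H(L_1+L_2)\le\frac12\log\big(2\pi e(EL_1^2+EL_2^2+\frac1{12})\big)=\frac12\log(2\pi e\,r^{-4/3})+o(1)$. ∎

### B. Power Control

Proposition 1 needs power of order $1/(a^2b)$. Used in short bursts, it pays off at a much lower average power, because $C_0$ is nearly flat.

**Theorem 1.** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. If $ab\le\delta$ and $P\ge(\sqrt e+\varepsilon)/\sqrt{a^3b}$, then $C_s(P,P_2)>C_0(P)$ for every $P_2>0$.*

*Proof.* Use Proposition 1 for a fraction $t$ of the time, and keep the helper silent otherwise. For small $t$ the helper's constraint is met, and the rate is

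$$tR'+(1-t)\,C_0\!\left(\frac{P-tP'}{1-t}\right).$$

Its derivative at $t=0$ is $R'-C_0(P)-\lambda(P'-P)$. By (2) and $C_0(P)<\frac12\log(1/a)$, this is at least

$$\frac12-\frac{e}{2(\sqrt e+\varepsilon)^2}-o(1),$$

which is positive for small $ab$. ∎

## IV. Genie-Aided Upper Bound

In this section we give conditions under which $C_0(P)$ is itself an upper bound. The first condition is explicit.

**Theorem 2.** *The helper is useless if*

$$\frac{4ab}{\theta}+[1-a-b]^+\le\frac{(1-\theta)^2}{1+\theta}. \tag{4}$$

*For $b\ge1-a$, this condition is equivalent to*

$$4b(1+aP)^2(1+a+2aP)\le(1-a)^2(1+P). \tag{5}$$

*Proof.* See Appendix B. ∎

For $b\ge1$ and small $ab$, condition (5) covers roughly $4b-1\le P\le1/\sqrt{8a^3b}$. This already matches the order of the threshold in Theorem 1. The next result sharpens the endpoints.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. Let $b\ge\varepsilon$, $ab\le\delta$ and $1+P\ge(1+\varepsilon)\max\{1,b\}$. Then the helper is useless if*

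1. *$b<1$ and $\theta\le b-\varepsilon$, or*
2. *$b\ge1$ and $P\le(\sqrt2-\varepsilon)/\sqrt{a^3b}$.*

*Proof.* See Appendix C. ∎

Together with (3) and Theorem 1, this gives the following picture. Fix $b>0$ and $\eta>0$, and for $b<1$ put $P_G=(b-a)/(a(1-b))$. For all sufficiently small $a$:

| Gain | No helper helps | A helper of any positive power helps |
|---|---|---|
| $b<1$ | $\eta\le P\le(1-\eta)P_G$ | $P>P_G$ |
| $b\ge1$ | $b-1+\eta\le P\le(\sqrt2-\eta)/\sqrt{a^3b}$ | $P<b-1$, or $P\ge(\sqrt e+\eta)/\sqrt{a^3b}$ |

In the proofs, a genie gives the intended receiver the eavesdropper's signal *with the interference removed*, namely $T=\sqrt aX_1+Z_2$. Interference-free side information with correlated noise is familiar from [12]. For a Gaussian $T$, the helper's effect can be read from one concave function, its mutual information across Gaussian noise. A non-Gaussian $T$ may align with the helper. We show that what it gains in this way, and what it loses in rate, are both controlled by its squared Wasserstein distance from a Gaussian. Under the stated conditions the loss is the larger of the two.

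**Remark 1.** The Sato-type bound of [1] is the minimum of $\frac12\log\big(\mathrm{Var}(Y_1-tY_2)/(1-\rho^2)\big)$ over $t$ and the noise correlation $\rho$. At $P_2=0$ this minimum is $C_0(P)$, attained only at $\rho=\sqrt a$ and $t=\theta/\sqrt a$. The helper adds $(\sqrt b-t)^2P_2$ to the variance. For $P_2>0$, that bound therefore equals $C_0(P)$ only on the surface $ab=\theta^2$.

**Remark 2.** Theorem 3 also limits the gain beyond the threshold. Let $b\ge1$, let $ab$ be small, and put $P_0=1/\sqrt{a^3b}$. The concave function $C_s(\cdot,P_2)$ lies above $C_0$ and touches it at $P_0$. It therefore lies below the tangent to $C_0$ at $P_0$. By (2),

$$C_s(P,P_2)-C_0(P)\le a^2bP/2\qquad\text{for all }P\ge P_0\text{ and all }P_2 .$$

Near the threshold the gain is thus $O(\sqrt{ab})$, which a constant-gap analysis cannot detect.

## V. Numerical Examples

The table compares the silent range of [1] with intervals on which (4) holds. On these intervals the secrecy capacity equals $C_0(P)$ for every $P_2$.

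| $a$ | $b$ | Silent in [1] | Useless by Theorem 2 |
|---|---|---|---|
| $10^{-2}$ | $0.8$ | $P<395$ | $5\le P\le50$ |
| $10^{-2}$ | $1$ | all $P$ | $4\le P\le200$ |
| $10^{-3}$ | $2$ | $P>1.002$ | $8\le P\le6000$ |
| $10^{-4}$ | $1$ | all $P$ | $4\le P\le3\times10^5$ |

Condition (4) forces $ab<0.03$. Theorems 1 and 3 are asymptotic, and we have not computed their constants $\delta$.

## VI. Conclusions

We have shown that a helping interferer is exactly useless, at every helper power, in an explicit region of gains and transmit powers. For fixed $b$, a weak eavesdropper and $P$ bounded away from zero, the two switching thresholds of [1] are asymptotically correct for all codes. For $b\ge1$ there is a third threshold, of order $a^{-3/2}b^{-1/2}$, beyond which bursts of lattice jamming beat silence. We have located it asymptotically to within a factor $\sqrt{e/2}$. Its exact constant remains open, as does a full description when $ab$ is not small.

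## Appendix

### A. Comparison with Gaussian Noise

Let $U$ be a random vector in $\mathbb R^n$ taking finitely many values. Let $A$ be independent of $U$, with $E|A|^2<\infty$. Write $N_w$ for a centered Gaussian vector with covariance $w\,\mathrm{Id}$, and define

$$\iota(s)=I(U;U+N_{1/s}),\qquad d_w(A)=\min E|A-N_w|^2,\qquad h_s(A)=\frac n2\log\frac{2\pi}s+\frac s2E|A|^2 .$$

The minimum is over couplings, so $d_w$ is a squared Wasserstein distance. We use three known facts.

First, $\iota(0)=0$ and $\iota'(s)$ is half the minimum mean-square error of $U$ given $U+N_{1/s}$ [15]. So $\iota$ is nondecreasing and concave, and

$$\iota(q)-\iota(p)\ge\frac{q-p}{x}\big(\iota(1)-\iota(1-x)\big)\qquad(0\le p<q\le1,\ \ 0<x\le q-p). \tag{6}$$

Second, if $A$ has a density and $E|A|^2\le nw$, Talagrand's inequality [14] gives

$$\frac n2\log(2\pi ew)-h(A)\ge\frac{d_w(A)}{2w}. \tag{7}$$

Third, let $U'$ be an independent copy of $U$. Every positive function $q$ gives the mismatched-decoding bound (see [16])

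$$I(U;Y)\ge E\log\frac{q(U,Y)}{E_{U'}\,q(U',Y)}. \tag{8}$$

**Lemma 1.** *Let $s,w>0$.*

*(a) If $sw<1$, then $I(U;U+A)\ge\iota(s)-\dfrac{s\,d_w(A)}{2(1-\sqrt{sw})}$.*

*(b) If $EA=0$, then $h(U+A)\le h_s(A)+\iota(4s)$.*

*(c) Let $A=G_1+G_2$, where $G_j$ has the law of $N_{\sigma_j^2}$, $\sigma_1>\sigma_2>0$, and the dependence between $G_1$ and $G_2$ is arbitrary. Then $h(U+A)\le h_s(A)+\iota\big((\sigma_1-\sigma_2)^{-2}\big)$.*

*(d) If $0<c<1$, then $h(U+A)\le h_s(A)+\iota(s/c^2)+\dfrac{cs\,d_{1/s}(A)}{2(1-c)}$.*

*Proof.* Let $p$ and $\gamma$ be the densities of $U+N_{1/s}$ and $N_{1/s}$. With $D=U-U'$, put

$$\varphi_s(t)=E\log\frac{p(U+t)}{\gamma(t)}=E_U\log E_{U'}\exp\Big(-\frac s2|D|^2-s\langle t,D\rangle\Big).$$

This function is convex in $t$. Taking $q(u,y)=\gamma(y-u)$ in (8) gives

$$I(U;U+A)\ge-E\varphi_s(A). \tag{9}$$

Nonnegativity of relative entropy gives

$$h(U+A)\le-E\log p(U+A)=h_s(A)-E\varphi_s(A). \tag{10}$$

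It also gives $E\log p(U+N_{1/s}+t)\le-h(U+N_{1/s})$. By convexity, therefore,

$$\varphi_s(t)\le E\varphi_s(t+N_{1/s})\le-\iota(s)+\frac s2|t|^2. \tag{11}$$

(a) Put $y=\sqrt{sw}$. Write $A=G+V$, where $G$ has the law of $N_w$ and $E|V|^2=d_w(A)$. By convexity,

$$E\varphi_s(A)\le y\,E\varphi_s(G/y)+(1-y)\,E\varphi_s\big(V/(1-y)\big).$$

Since $G/y$ has the law of $N_{1/s}$, we have $E\varphi_s(G/y)=-\iota(s)$. Bound the last term by (11), and apply (9).

For the remaining parts, (10) reduces the claim to a bound on $-E\varphi_s(A)$.

(b) Jensen's inequality gives $-E\varphi_s(A)\le-\varphi_s(0)$. Moving the Gaussian expectation inside the logarithm gives $E\varphi_{2s}(N_{1/(4s)})\le\varphi_s(0)$. Hence $-\varphi_s(0)\le\iota(4s)$ by (9). This last inequality is the Bhattacharyya bound for mixtures [17].

(c) Put $c=1-\sigma_2/\sigma_1$ and $G_3=-cG_2/(1-c)$. Then $cG_1=cA+(1-c)G_3$, and $G_3$ has the same law as $cG_1$. Convexity gives $E\varphi_s(cG_1)\le E\varphi_s(A)$. Now apply (9) to $cG_1$.

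(d) Let $G$ have the law of $N_{1/s}$ and be optimally coupled with $A$. For every $D$,

$$-\frac s2\Big(\frac1c-1\Big)|D|^2-s\langle G-A,D\rangle\le\frac{cs|G-A|^2}{2(1-c)} .$$

Thus $\varphi_{s/c}(cG)\le\varphi_s(A)+cs|G-A|^2/(2(1-c))$. Take expectations and apply (9) to $cG$, with parameter $s/c$. ∎

The next lemma asymptotically halves the error term of Lemma 1(a) as $sw\to0$. It is needed only for the constant $\sqrt2$ in Theorem 3. Its proof uses the symmetric Sinkhorn scaling and its second variation (see [18], [19]), together with stochastic localization [20].

**Lemma 2.** *If $\beta,w>0$ and $z=\sqrt{\beta w}<\frac12$, then*

$$I(U;U+A)\ge\iota(2\beta)-\frac{\beta\,d_w(A)}{2(1-z)(1-2z)} .$$

*Proof.* Let $U$ take the values $u_j$ with probabilities $\mu_j>0$. Put $K_{jk}=e^{-\beta|u_j-u_k|^2/2}$ and

$$F(\mu,\beta)=\max_f\Big\{2\sum_j\mu_jf_j-\sum_{j,k}\mu_j\mu_ke^{f_j+f_k}K_{jk}+1\Big\}.$$

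The objective is strictly concave and tends to $-\infty$ as $|f|\to\infty$. At its maximizer, $\Pi_{jk}=\mu_ke^{f_j+f_k}K_{jk}$ is a stochastic matrix. Thus $\pi_{jk}=\mu_j\Pi_{jk}$ is a coupling of $\mu$ with itself, and $F=2\sum_j\mu_jf_j$. Testing $f=0$ shows that $F\ge0$.

Since $K$ is positive semidefinite, $\Pi$ is self-adjoint on $L^2(\mu)$ with spectrum in $[0,1]$. By the implicit function theorem, $f$ and $F$ are smooth in $(\mu,\beta)$.

*Step 1: $F(\mu,\beta)\ge\iota(2\beta)$.* Let $\xi_1,\dots,\xi_n$ be the coordinate functions, centered under $\mu$. The envelope theorem gives

$$\partial_{\mu_j}F=2f_j-2,\qquad \partial_\beta F=\frac12\sum_{j,k}\pi_{jk}|u_j-u_k|^2=\sum_l\langle\xi_l,(1-\Pi)\xi_l\rangle_\mu .$$

Vary $\mu$ in the direction $\mu\xi_l$. Differentiating $\sum_k\Pi_{jk}=1$ gives $\dot f=-(1+\Pi)^{-1}\Pi\xi_l$. The second derivative of $F$ in this direction is therefore $-2\langle\xi_l,(1+\Pi)^{-1}\Pi\xi_l\rangle_\mu$.

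Let $\mu^t$ be the posterior of $U$ given $tU+B_t$, where $B$ is an independent Brownian motion. It satisfies

$$d\mu^t_j=\mu^t_j\,\langle u_j-E_{\mu^t}U,\ d\tilde B_t\rangle,$$

where $\tilde B$ is the innovation Brownian motion. By Itô's formula, the drift of $F(\mu^t,\beta-t/2)$ for $0\le t\le2\beta$ is

$$-\sum_l\Big\langle\xi_l,\Big[(1+\Pi)^{-1}\Pi+\tfrac12(1-\Pi)\Big]\xi_l\Big\rangle_{\mu^t}\le-\frac12\sum_l\langle\xi_l,\xi_l\rangle_{\mu^t}.$$

Here $\Pi$ and $\xi_l$ are evaluated at time $t$, and we used $x/(1+x)\ge x/2$ on $[0,1]$. The right side has mean $-\iota'(t)$. The process minus its integrated drift is a nonnegative local martingale, and hence a supermartingale. Taking expectations at $t=2\beta$ proves Step 1.

*Step 2.* Put $s=\beta/(1-z)$ and $p=z/(1-z)\in(0,1)$, so that $s-\beta=\beta p$ and $s^2w=\beta p^2$. Let $D=u_j-u_k$ with $(j,k)\sim\pi$. Apply (8) with $q(u_j,y)=\exp(f_j-s|y-u_j|^2/2)$, and move the expectation over $U$ inside the logarithm:

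$$I(U;U+A)\ge F-E_A\log E_\pi\exp\Big(-\frac{\beta p}2|D|^2-s\langle A,D\rangle\Big).$$

Write $A=G+V$ as in Lemma 1(a). By Hölder's inequality, the subtracted term is at most

$$p\,E_G\log E_\pi e^{-\beta|D|^2/2-s\langle G,D\rangle/p}+(1-p)\,E_V\log E_\pi e^{-s\langle V,D\rangle/(1-p)}. \tag{12}$$

Moving $E_G$ inside the logarithm shows that the first term is at most $0$. For the second term, note that

$$E_\pi e^{\langle x,D\rangle}=e^{|x|^2/(2\beta)}\sum_{j,k}\mu_j\mu_ke^{f_j+f_k}e^{-\beta|u_j-u_k-x/\beta|^2/2}\le e^{|x|^2/(2\beta)} .$$

Indeed, the sum is the autocorrelation of a Gaussian mixture. It is largest at $x=0$, where it equals $1$. So (12) is at most $s^2d_w(A)/(2\beta(1-p))$, which is the stated error term. ∎

### B. Proof of Theorem 2

Fix a code and write $X=X_1$, $U=X_2$. By Fano's inequality, it suffices to show that

$$\Gamma:=I(W;Y_1)-I(W;Y_2)-nC_0(P)\le0 .$$

No power constraint on $U$ will be used, and we may assume that $U$ takes finitely many values. Indeed, under increasingly fine quantization of $U$, the law of $(W,Y_j)$ converges in total variation because of the Gaussian noise. Since $W$ is finite, $I(W;Y_j)$ converges too.

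The quantity $\Gamma$ depends only on the marginal channels. We may therefore take

$$X'=X+Z_1,\qquad T=\sqrt a\,X'+\sqrt{1-a}\,Z_0,\qquad Y_2=T+U,$$

where $Z_0$ is an independent standard Gaussian vector. We have $I(W;Y_1)\le I(W;T)+I(X;Y_1|T)$. The Markov chain $W\to X\to T\to Y_2$ gives $I(W;T)-I(W;Y_2)\le I(X;T)-I(X;Y_2)$. Hence

$$\Gamma\le I(X;Y_1|T)-nC_0(P)+\iota(1)+h(T)-h(Y_2), \tag{13}$$

where $h(T)-h(Y_2)=-I(U;U+T)$.

Put $v_1=(1-\theta)(1+P)=\theta(1-a)/a$ and $s_1=b/v_1$. Then $C_0(P)=\frac12\log(v_1/(1-a))$. Let $A=X'-\chi(T)$, for any function $\chi$ with $E|\chi(T)|^2<\infty$. We have

$$h(Y_1|T)\le h(A+\sqrt b\,U),\qquad h(Y_1|T,X)=\frac n2\log\big(2\pi e(1-a)\big)+\iota\Big(\frac b{1-a}\Big).$$

Therefore

$$I(X;Y_1|T)\le nC_0(P)+\frac{E|A|^2-nv_1}{2v_1}+\Big[h\Big(U+\frac A{\sqrt b}\Big)-h_{s_1}\Big(\frac A{\sqrt b}\Big)\Big]-\iota\Big(\frac b{1-a}\Big). \tag{14}$$

A nonlinear choice of $\chi$ turns the second term into a penalty for non-Gaussianity. We use the triangular transport map, as in [14] and [22].

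**Lemma 3.** *Put*

$$\kappa=\frac{1-\theta}{2\theta v}\ge\frac{1-a}{2v^2},\qquad s_B=\frac{ab}{1-a}\min\Big\{\frac4\theta,\ \frac1{(1-\sqrt{1-\theta})^2}\Big\}.$$

*Then $I(X;Y_1|T)\le nC_0(P)-\kappa\,d_v(T)+\iota(s_B)-\iota\big(b/(1-a)\big)$.*

*Proof.* The vector $T$ has a smooth positive density, and $E|T|^2\le nv$. Let $\Phi$ be the increasing triangular (Knothe–Rosenblatt) map for which $\Phi(T)$ has the law of $N_v$. Using $x\ge1+\log x$, the change of variables formula and (7), we get

$$\sum_lE\,\partial_l\Phi_l(T)\ge n+h(\Phi(T))-h(T)\ge n+\frac{d_v(T)}{2v}.$$

Choose $\chi(T)=\big(T-(1-\theta)\Phi(T)\big)/\sqrt a$. Then

$$\sqrt a\,A=(1-\theta)\Phi(T)-\sqrt{1-a}\,Z_0 .$$

Gaussian integration by parts gives $E\langle\Phi(T),Z_0\rangle=\sqrt{1-a}\sum_lE\,\partial_l\Phi_l(T)$. It applies because $\Phi_l$ is increasing in its $l$th argument and $\Phi_l(T)$ is square integrable. Since $(1-\theta)v=1-a$,

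$$aE|A|^2\le(1-a)\Big[n(1-\theta)+n-2(1-\theta)\Big(n+\frac{d_v(T)}{2v}\Big)\Big].$$

Equivalently, $(E|A|^2-nv_1)/(2v_1)\le-\kappa\,d_v(T)$.

Finally, $A/\sqrt b$ is a sum of two centered Gaussian vectors, with $\sigma_1^2=(1-a)/(ab)$ and $\sigma_2=\sqrt{1-\theta}\,\sigma_1$. By parts (b) and (c) of Lemma 1, the bracket in (14) is at most $\iota(s_B)$. ∎

Combining (13) with Lemma 3 gives

$$\Gamma\le\iota(s_B)+\iota(1)-\iota\Big(\frac b{1-a}\Big)-I(U;U+T)-\kappa\,d_v(T). \tag{15}$$

Put $s_E=(1-\theta)/((1+\theta)v)<1$. Then $\sqrt{s_Ev}\le1/(1+\theta)$, so $s_E/(2(1-\sqrt{s_Ev}))\le\kappa$. Lemma 1(a) gives $I(U;U+T)\ge\iota(s_E)-\kappa\,d_v(T)$. The two Wasserstein terms cancel, and

$$\Gamma\le\Big[\iota(1)-\iota\Big(\frac b{1-a}\Big)\Big]-\big[\iota(s_E)-\iota(s_B)\big].$$

Dividing (4) by $1-a$ shows that $s_E-s_B\ge[1-b/(1-a)]^+$. If $b\ge1-a$, then $\Gamma\le0$ by monotonicity of $\iota$. Otherwise $\Gamma\le0$ by (6). Substituting (2) into (4) gives (5). ∎

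### C. Proof of Theorem 3

For independent vectors $A,B$ and $0<\alpha<1$, define

$$\mathcal D_\alpha(A,B)=h(\sqrt\alpha A+\sqrt{1-\alpha}B)-\alpha h(A)-(1-\alpha)h(B).$$

The entropy power inequality states that $\mathcal D_\alpha\ge0$. Its proof by Fisher information shows also that $\mathcal D_\alpha$ does not increase when independent copies of $N_w$ are added to $A$ and $B$ [21].

Suppose that the theorem fails for some $\varepsilon$. Then there is a sequence of triples $(a,b,P)$ that satisfy the hypotheses, have $ab\to0$, and at which the helper is not useless. Since $b\ge\varepsilon$, we have $a\to0$. Pass to a subsequence along which $\theta\to\theta_\infty$ and the same alternative, 1 or 2, always holds. We show that eventually $\Gamma\le0$ for every code, which is a contradiction. No constant below depends on $n$ or on the code.

**Case 1: $\theta_\infty=0$.** Put $m=\min\{1,b\}\ge\varepsilon$ and $\Delta=d_{1+P}(X')$. The hypothesis on $P$ gives $s_1\le m/((1+\varepsilon)(1-\theta))$. Fix $c\in(0,1)$ with $c^2(1+\varepsilon)>1$. Then $m-s_1/c^2$ eventually exceeds a positive constant.

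We bound $I(X;Y_1|T)$ in two ways. By data processing, it is at most $I(X;X'|T)=h(X')-h(T)$. Using $\mathcal D_\theta(X'/\sqrt{1+P},Z_0)\ge0$ and then (7), we get

$$I(X;Y_1|T)\le nC_0(P)-(1-\theta)\Big[\frac n2\log\big(2\pi e(1+P)\big)-h(X')\Big]\le nC_0(P)-\lambda\Delta. \tag{16}$$

Next, take $\chi(T)=\theta T/\sqrt a$ in (14). Then $A=(1-\theta)X'-\theta\sqrt{(1-a)/a}\,Z_0$. This vector satisfies $E|A|^2\le nv_1$ and $d_{v_1}(A)\le(1-\theta)^2\Delta$. Lemma 1(d) gives

$$I(X;Y_1|T)\le nC_0(P)+\iota(s_1/c^2)-\iota(m)+\frac c{1-c}\lambda\Delta. \tag{17}$$

Average the two bounds, giving (17) the weight $\omega=(1-c)/2$. The terms in $\Delta$ then add up to $-\lambda\Delta/2$.

We have $d_v(T)\le a\Delta$, and eventually $\theta<1/5$. Apply Lemma 1(a) with $w=v$ and $s=(1-2\theta)^2/v\ge1-5\theta$:

$$I(U;U+T)\ge\iota(1-5\theta)-\frac{(1-2\theta)^2\Delta}{4(1+P)}\ge\iota(1-5\theta)-\frac{\lambda\Delta}2 .$$

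Now (13) yields

$$\Gamma\le\iota(1)-\iota(1-5\theta)-\omega\big[\iota(m)-\iota(s_1/c^2)\big].$$

By (6), this is at most $0$ once $5\theta\le\omega(m-s_1/c^2)$.

**Case 2: $0<\theta_\infty<1$ and $b\ge1$.** Condition (4) eventually holds, so Appendix B applies.

**Case 3: $\theta_\infty=1$ and $b\ge1$.** Here $s_B=(1+o(1))ab$, and the hypothesis on $P$ gives $\sqrt{ab}\,v\le\sqrt2-\varepsilon+o(1)$. Apply Lemma 2 with $\beta=s_B/2$ and $w=v$. Since $\beta v\to0$,

$$I(U;U+T)\ge\iota(s_B)-(1+o(1))\frac{ab}4\,d_v(T).$$

On the other hand,

$$\kappa\ge\frac{1-a}{2v^2}\ge(1-o(1))\frac{ab}{2(\sqrt2-\varepsilon)^2}.$$

So $\kappa$ eventually exceeds the coefficient of $d_v(T)$ above. Since $b\ge1$, (15) gives $\Gamma\le0$.

**Case 4: $\theta_\infty>0$ and $b<1$.** Here $\theta\le b-\varepsilon$, so $v\le1/\varepsilon$. We use a less noisy genie. Put $\tau=\varepsilon/2$ and $\hat a=a/\tau$, which is eventually below $1$. Define $\hat T,\hat v,\hat\theta,\hat\kappa,\hat s_B$ as before, with $\hat a$ in place of $a$. Since $\hat v\le v/\tau$, the constant $\hat\kappa$ is bounded away from zero. Since $\hat\theta\ge\theta$, we have $\hat s_B\to0$.

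Realize the eavesdropper's output as $Y_2=\sqrt\tau\,\hat T+U+\sqrt{1-\tau}\,Z$, where $Z$ is an independent standard Gaussian vector. Then (13) holds with $\hat T$ in place of $T$, by the same proof. Lemma 3, applied with gain $\hat a$, gives

$$\Gamma\le-\hat\kappa\,d_{\hat v}(\hat T)+\iota(\hat s_B)-\iota(b)+\iota(1)+h(\hat T/\sqrt{\hat v})-h(Y_2/\sqrt v). \tag{18}$$

Put

$$A=\hat T/\sqrt{\hat v},\qquad B=Z+U/\sqrt{1-\tau},\qquad \alpha=\tau\hat v/v .$$

Then $1-\alpha=(1-\tau)/v$ and $Y_2/\sqrt v=\sqrt\alpha A+\sqrt{1-\alpha}B$. Also $h(A)\le h(Z)$ and $h(B)\ge h(Z)+\iota(1)$. Hence

$$h(A)-h(Y_2/\sqrt v)\le-(1-\alpha)\iota(1)-\mathcal D_\alpha(A,B). \tag{19}$$

Let $w>0$, and put $s'=1/((1-\tau)(1+w))$ and $s''=1/(4v(1+w))$. Let $N_w,N_w'$ be independent. The two properties of $\mathcal D_\alpha$ give

$$\begin{aligned}
\mathcal D_\alpha(A,B)&\ge\mathcal D_\alpha(A+N_w,B+N_w')-\mathcal D_\alpha(A+N_w,Z+N_w')\\
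&=I(U;Y_2+N_{vw})-(1-\alpha)\iota(s')\\
&\ge\iota(s'')-s''\tau\,d_{\hat v}(\hat T)-(1-\alpha)\iota(s').
\end{aligned}\tag{20}$$

The last step is Lemma 1(a). It uses the fact that the noise added to $U$ is within squared Wasserstein distance $\tau\,d_{\hat v}(\hat T)$ of $N_{v(1+w)}$.

Fix $w$ so large that eventually $s''\tau\le\hat\kappa$ and $(1-\alpha)s'\le\varepsilon/2$. Then $s''$ is bounded away from zero, so eventually $\hat s_B\le s''$. Combining (18)–(20) and using concavity,

$$\Gamma\le\alpha\,\iota(1)+(1-\alpha)\,\iota(s')-\iota(b)\le\iota(\alpha+\varepsilon/2)-\iota(b).$$

Finally, $\alpha=(\tau+aP)/v\le\tau+\theta\le b-\varepsilon/2$, so $\Gamma\le0$. ∎
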